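\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\hist}{\mathsf{hist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\ftco}{\textsf{FTCO}}
\newcommand{\kmed}{$k$-\textsc{Median}}
\newcommand{\kmeans}{$k$-\textsc{Means}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{\textsf{#1}}}

\title{The Price of Outliers in Fault-Tolerant Clustering,\\ with or without Capacities and Fairness}
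\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dabas, Gupta and Inamdar showed that outliers can be added to capacitated or fair \kmed{} and \kmeans{} at essentially no loss in the approximation ratio, in time exponential in the number $m$ of outliers. We show how far such results can be pushed when a further standard constraint, \emph{fault tolerance}, is present. Here every served client is connected to $r$ distinct facilities and pays for all $r$ connections.

Assuming the Exponential Time Hypothesis (ETH), we prove for every fixed $r\ge2$ that no algorithm with running time $g(k)\cdot2^{o(m)}\cdot|I|^{O(1)}$ achieves ratio $3-2/r-\eps$ for \kmed{}, or $9-8/r-\eps$ for \kmeans{}, in general metrics. This holds without capacities or fairness, and even if any constant multiple of $k$ facilities may be opened. Both constants are tight. We attain them, up to $\eps$, in time $g(k,\ell,\eps)\cdot(m+1)^k\cdot|I|^{O(1)}$, while respecting hard capacities, $(\alpha,\beta)$-fairness for $\ell$ disjoint groups, and an outlier budget for each group.

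If a factor $(m+1)^{O(m)}$ is allowed in the running time, then the best ratio for \kmed{} under ETH drops to $1+2r^re^{-r}/r!$, the same as without outliers. Consequently, under ETH, an FPT reduction that removes the outliers in time subexponential in $m$ must lose a factor that tends to $3$ as $r$ grows.
\end{abstract}

\section{Introduction}

Applications of \kmed{} and \kmeans{} often come with side constraints. Clusters may have capacities, they may have to represent demographic groups fairly, and a few noisy points may have to be left out. Dabas, Gupta and Inamdar~\cite{DGI} studied how to satisfy several such constraints at once. They reduce capacitated clustering and fair clustering with $m$ outliers to the same problems without outliers, losing only $\eps$ in the ratio. In general metrics this gives FPT approximations with ratio $3+\eps$ for \kmed{} and $9+\eps$ for \kmeans{}.

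The reduction enumerates candidate sets of outliers, so its running time is exponential in $m$. The authors of~\cite{DGI} ask which other constraints can be handled simultaneously, and whether their ratio can be improved. Jaiswal and Kumar~\cite{JK}, who found a similar reduction independently, ask about its efficiency. These questions meet in the following one.

\begin{tcolorbox}
Can outliers be combined with the other standard constraints at no loss in the approximation ratio, without spending time exponential in their number?
\end{tcolorbox}

Assuming ETH, we show that the answer is no for \emph{fault tolerance}, one of the constraints listed in~\cite{DGI}. For \kmed{} we determine the loss exactly. The problem is defined below. Its case $r=1$ contains the capacitated and the fair \kmed{}/\kmeans{} problems of~\cite{DGI}.

\begin{tcolorbox}[colback=white]
\textsc{Fault-Tolerant Clustering with Outliers} (\ftco)

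\textbf{Input:} A set $C$ of $n$ clients and a set $\cF$ of facilities in a finite metric space with distance $d$, where points may be co-located; integers $k\ge r\ge1$; capacities $u_f$; a partition of $C$ into groups $G_1,\dots,G_\ell$; numbers $\beta_i\le\alpha_i$ in $[0,1]$; and outlier budgets $m_i$ with sum $m$.

\textbf{Task:} Find $F\subseteq\cF$ with $|F|\le k$, and a set $\sigma(c)\subseteq F$ for each client $c$, such that
\begin{itemize}
\item either $|\sigma(c)|=r$ ($c$ is \emph{served}) or $\sigma(c)=\emptyset$ ($c$ is an \emph{outlier}),
\item each group $G_i$ contains at most $m_i$ outliers, and
\item each \emph{cluster} $C_f=\{c:f\in\sigma(c)\}$ satisfies $|C_f|\le u_f$ and $\beta_i|C_f|\le|C_f\cap G_i|\le\alpha_i|C_f|$ for all $i$.
\end{itemize}
The objective is to minimize $\sum_{c\in C}\sum_{f\in\sigma(c)}d(c,f)^z$, where $z=1$ for \kmed{} and $z=2$ for \kmeans{}.
\end{tcolorbox}

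An instance is \emph{plain} if it has one group, $\alpha_1=\beta_1=1$, and all capacities equal $n$. Our lower bounds use only plain instances.

\runin{FPT approximations.} For unconstrained \kmed{} and \kmeans{}, the best ratios achievable in time FPT in $k$ are $1+2/e$ and $1+8/e$, assuming Gap-ETH~\cite{CGKLL}. The same ratios are achievable with outliers when $m$ is also a parameter~\cite{AISX}. FPT algorithms with ratios $3+\eps$ and $9+\eps$ were given for capacities in~\cite{CL}, for fairness in~\cite{BFS}, and for fault tolerance in~\cite{GJK}. Parameterized approximation schemes for constrained clustering in structured metrics appear in~\cite{BGI}.

\runin{Fault tolerance and multi-coverage.} In polynomial time, plain fault-tolerant \kmed{} without outliers has a $4$-approximation~\cite{SS}, and the bottleneck objective with outliers has a $3$-approximation~\cite{CCS}. The underlying covering problem, in which an element is counted up to $r$ times, has approximation threshold $1-\delta_r$~\cite{BFGG,BFF}, where
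\[
\delta_r=\frac{r^re^{-r}}{r!}\le\frac1{\sqrt{2\pi r}}.
\]
Lower bounds derived from multi-coverage therefore weaken as $r$ grows. With outliers, the problem turns out to become harder.

\subsection{Our Results and Techniques}

Our main result is the following lower bound.

\begin{theorem}[Informal]\label{thm:i1}
Fix $r\ge2$ and assume ETH. In time $g(k)\cdot2^{o(m)}\cdot|I|^{O(1)}$, plain \ftco{} cannot be approximated within $3-2/r-\eps$ for \kmed{}, or within $9-8/r-\eps$ for \kmeans{}. Achieving these ratios is also NP-hard.
\end{theorem}

As $r$ grows, these bounds approach the factors $3$ and $9$ of~\cite{DGI}. They are tight for every $r\ge2$, even when all the constraints are present.

\begin{theorem}[Informal]\label{thm:i2}
For $r\ge2$, \ftco{} can be approximated within $3-2/r+\eps$ for \kmed{}, and within $9-8/r+\eps$ for \kmeans{}, in time $g(k,\ell,\eps)\cdot(m+1)^k\cdot|I|^{O(1)}$.
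\end{theorem}

Since $(m+1)^k\le g(k)\cdot2^{\sqrt m}$, this running time is within the scope of Theorem~\ref{thm:i1}. The third theorem shows that the outliers are responsible for the hardness.

\begin{theorem}[Informal]\label{thm:i3}
For the \kmed{} objective and $r\ge1$, \ftco{} can be approximated within $1+2\delta_r+\eps$ in time $g(k,\ell,\eps)\cdot(m+1)^{O(m)}\cdot|I|^{O(1)}$. Under ETH this constant is optimal for every fixed $r$, even when $m=0$.
\end{theorem}

For $r=2$ the two thresholds for \kmed{} are $2$ and about $1.541$. For large $r$ they tend to $3$ and $1$. Thus, under ETH, an approximation-preserving reduction in the style of~\cite{DGI,JK} cannot both handle fault tolerance and run in time subexponential in $m$ (Corollary~\ref{cor}). This conclusion needs $r\ge2$; we prove no such separation for $r=1$. Figure~\ref{fig} summarizes the results.

\begin{figure}[ht]
\centering
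\begin{tabular}{|l|c|c|c|}
\hline
Running time, up to $|I|^{O(1)}$ & Outliers used & \kmed{} & \kmeans{}\\\hline
$g(k,\ell,\eps)\cdot2^{o(m)}$ & $m$ & $3-2/r$ & $9-8/r$\\\hline
$g(k,\eps)$, for one group & $(1+\eps)m$ & $3-2/r$ & $9-8/r$\\\hline
$g(k,\ell,\eps)\cdot(m+1)^{O(m)}$ & $m$ & $1+2\delta_r$ & not determined\\\hline
\end{tabular}
\caption{Optimal ratios for \ftco{} in general metrics under ETH, for fixed $r\ge2$, in the limit $\eps\to0$.}\label{fig}
\end{figure}

\runin{The lower bound and comparison to related work.} As in~\cite{GK}, we start from a set system, and put a client at distance $1$ from the sets containing it and at distance $3$ from the others. We show that it is hard to distinguish the case where $k$ sets cover $h$ elements $r$ times each from the case where no $k$ sets cover more than $\eps h$ elements even \emph{twice}. If only $h$ clients must be served, then each pays $r$ in the first case, and almost all pay at least $1+3(r-1)$ in the second.

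The closest earlier result that we know is the Gap-ETH hardness of Densest $k$-Subgraph~\cite{CCK}. It gives such a gap for $r=2$, with edges as elements. We need every $r$. We also need a universe of logarithmic size, which is what rules out time $2^{o(m)}$.

Our reduction uses Khot's smooth version of Label Cover~\cite{Khot}, and compresses labels with a code, as in~\cite{CCK}. The obstacle is that a solution can concentrate its sets on a few vertices, where they overlap for counting reasons alone. We overcome it by using many codes, with rapidly increasing alphabet sizes. Suppose a vertex carries $\mu$ sets. Alphabets much larger than $\mu$ cause few collisions, alphabets much smaller than $\mu$ offer few elements to cover, and only one alphabet lies in between.

\runin{Our algorithm and analysis.} We guess a leader for each optimal facility, as in~\cite{CGKLL,CL}, and divide the clients into a bounded number of parts that refine the rings~\cite{Chen,DGI} around the leaders. Next we guess how an optimal cluster is distributed over the parts. Among the facilities that can cheaply serve \emph{some} set with this distribution, we take the one of largest capacity. We then refine the partition by that set and continue with the next cluster.

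An energy-increment argument, in the style of regularity lemmas~\cite{FK}, gives a round in which the $k$ chosen sets behave like independent random sets inside the parts. These sets do not form a solution, since a client may lie in any number of them. We show that they can be repaired, restoring all optimal cluster sizes exactly, while keeping a weighted $1/r$ fraction of the connections. This is the fraction that the lower bound permits.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. The input size is $|I|$ and the optimal cost is $\opt$. The letter $g$ denotes a computable function that may change between occurrences. As usual, $2^{o(m)}$ means $2^{m/\omega(m)}$ for a computable, nondecreasing and unbounded $\omega\ge1$. For $z\in\{1,2\}$ let
\[
\rho=1+\Bigl(1-\frac1r\Bigr)(3^z-1)=\frac{1+(r-1)3^z}{r},
\]
which is $3-2/r$ for $z=1$ and $9-8/r$ for $z=2$.

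\runin{Assignment.} The following lemma adapts the assignment algorithms of~\cite{BFS,DGI}.

\begin{lemma}\label{lem:assign}
Given $F\subseteq\cF$ with $|F|\le k$, one can find a cheapest feasible assignment to $F$, or report that there is none, in time $g(k,\ell)\cdot|I|^{O(1)}$.
\end{lemma}
\begin{proof}
Let $S$ range over the subsets of $F$ of size $0$ or $r$. Use real variables $x_{cS}\ge0$ with $\sum_Sx_{cS}=1$, and integer variables $y_{iS}=\sum_{c\in G_i}x_{cS}$. The cost is linear in $x$, and the budget, capacity and fairness constraints are linear in $y$. There are at most $\ell2^k$ integer variables, so Lenstra's algorithm~\cite{Len} solves this mixed program in the stated time. For fixed $y$, what remains is a transportation problem, which has an integral optimum.
\end{proof}

\runin{Convex order.} Write $X\preceq Y$ if $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi$. This order is preserved by sums of independent variables. Moreover, $\mathrm{Ber}(p)\preceq\mathrm{Poi}(p)$ and $\mathrm{Bin}(t,p)\preceq t\cdot\mathrm{Ber}(p)$; see~\cite{ShSh,BFGG}. A telescoping sum gives $\E(r-\mathrm{Poi}(r))^+=r\delta_r$.

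\runin{Gap 2-CSP.} Consider a constraint satisfaction problem with $\kappa$ constraints, each on two variables, over an alphabet of size $N\ge2$. We may assume that each constraint is satisfiable by itself. It is a \emph{yes-instance} if it is satisfiable, and a \emph{no-instance} if every assignment violates at least an $\eps_0$ fraction of the constraints.

\begin{proposition}[\cite{GLRSW,Dinur}]\label{prop:pih}
There is a constant $\eps_0>0$ such that, assuming ETH, yes-instances cannot be distinguished from no-instances in time $g(\kappa)N^{O(1)}$.\footnote{In~\cite{GLRSW} the parameter is the number of variables. To bound $\kappa$ in terms of it, replace the constraints on each pair of variables by copies of their conjunction, in the same proportions up to rounding. This costs a constant factor in $\eps_0$.} Distinguishing them is NP-hard even when $N$ is a constant and the constraint graph is regular of constant degree.
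\end{proposition}

We call instances of the latter kind \emph{bounded}.

\section{The Lower Bound}\label{sec:lb}

The key step is the following lemma. We first derive the lower bound from it, and then prove it in Sections~\ref{sec:tests} and~\ref{sec:scales}.

\begin{lemma}\label{lem:gap}
Fix $r\ge2$, $K\ge1$ and $\xi\in(0,1)$. There are a constant $Q$ and an algorithm that maps a 2-CSP to an indexed family of subsets of an $n$-element universe and to integers $k,h$, with $k\le g(\kappa)$ and $h\le n\le Qh\le g(\kappa)\log N$, such that:
\begin{enumerate}
\item for a yes-instance, some $k$ sets cover $h$ elements $r$ times each;
\item for a no-instance, any collection of at most $Kk$ sets covers at most $\xi h$ elements more than once.
\end{enumerate}
The algorithm runs in time $g(\kappa)N^{O(1)}$, and in polynomial time on bounded instances.
\end{lemma}

The next theorem is the formal version of Theorem~\ref{thm:i1}.

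\begin{theorem}\label{thm:lb}
For all fixed $r\ge2$, $z\in\{1,2\}$, $K\ge1$ and $\eps\in(0,1)$, there is an $\eps'>0$ with the following property. Consider the task of finding, for a plain instance of \ftco{}, a solution with at most $Kk$ facilities, at most $(1+\eps')m$ outliers, and cost at most $(\rho-\eps)\opt$. This task is NP-hard, and under ETH it cannot be solved in time $g(k)\cdot2^{o(m)}\cdot|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:gap} with $\xi=\eps/(3\rho)$, and put $\eps'=\xi/Q$. The elements are the clients and the sets are the facilities. Let $d(c,f)=1$ if $c\in f$, and $d(c,f)=3$ otherwise. Two distinct clients, or two distinct facilities, are at distance $2$. This is a metric. Let $m=n-h$.

For a yes-instance, $\opt\le rh$. For a no-instance, consider a solution with at most $Kk$ facilities and at most $(1+\eps')m\le m+\xi h$ outliers. It serves at least $(1-\xi)h$ clients, and at most $\xi h$ of them have two open facilities at distance $1$. Its cost is therefore at least
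\[
(1-2\xi)h\bigl(1+(r-1)3^z\bigr)=(1-2\xi)\rho\,rh>(\rho-\eps)rh .
\]
So an algorithm for the task distinguishes the two cases, and NP-hardness follows.

For the second statement, recall that $m\le g(\kappa)\log N$. If $\omega(m)\ge g(\kappa)$, then $2^{m/\omega(m)}\le N$. Otherwise $m$ is bounded by a computable function of $\kappa$. In both cases the algorithm would contradict Proposition~\ref{prop:pih}.
\end{proof}

\subsection{Smooth Agreement Tests}\label{sec:tests}

The following construction combines the multi-prover systems of Feige~\cite{Feige} with Khot's smoothing~\cite{Khot}.

\begin{lemma}\label{lem:tests}
Fix an integer $D\ge2$ and $\eta\in(0,1)$. From a 2-CSP one can construct a set $V$ partitioned into equal parts $V_1,\dots,V_D$, nonempty label sets $\Sigma_v$ for $v\in V$, a set $\Gamma$, and a multiset $\cT$ of \emph{tests}. A test consists of vertices $v_i\in V_i$ and maps $\pi_i:\Sigma_{v_i}\to\Gamma$, for $i\in[D]$. A uniformly random test satisfies the following.
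\begin{enumerate}
\item[(a)] Each $v_i$ is uniform on $V_i$.
\item[(b)] For $v\in V_i$ and distinct $a,a'\in\Sigma_v$, we have $\Pr[\pi_i(a)=\pi_i(a')\mid v_i=v]\le\eta$.
\item[(c)] For a yes-instance, some labeling $\lambda$ has $\pi_1(\lambda(v_1))=\dots=\pi_D(\lambda(v_D))$ in every test.
\item[(d)] For a no-instance, every labeling $\lambda$ and all $i\ne i'$ have $\Pr[\pi_i(\lambda(v_i))=\pi_{i'}(\lambda(v_{i'}))]\le\eta$.
\end{enumerate}
Here $|V|,|\cT|\le g(\kappa)$ and $|\Sigma_v|,|\Gamma|\le N^{O(1)}$. The running time is as in Lemma~\ref{lem:gap}.
\end{lemma}
\begin{proof}
Consider the game in which one prover receives a random constraint and answers with a satisfying pair of values. The other prover receives a random variable of that constraint and must give it the same value. This is a projection game, and on a no-instance its value is at most $1-\eps_0/2$. By Rao's theorem~\cite{Rao}, its $M_0$-fold repetition then has value at most $(1-\Omega(\eps_0^2))^{M_0}$, whatever the alphabet. Choose a constant $M_0$ that makes this at most $\eta$, and let $M=\lceil M_0/\eta\rceil$.

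Draw a pair $(v,y)$ as follows. Let $v$ be a uniform $M$-tuple of constraints. Obtain $y$ from $v$ by choosing $M_0$ random coordinates and replacing the constraint in each of them by a random one of its two variables. A label of $v$ specifies a satisfying pair in every coordinate. Its projection to $y$ forgets, in each replaced coordinate, the value of the variable that was not chosen.

Each $V_i$ is a copy of the set of $M$-tuples of constraints. A random test draws $y$, and then draws $v_1,\dots,v_D$ independently from the distribution of $v$ given $y$. The map $\pi_i$ is the projection to $y$. All probabilities are rational and depend only on the constraint graph, so clearing denominators gives a multiset of size $g(\kappa)$. On a bounded instance, all outcomes $(y,v_1,\dots,v_D)$ are equally likely, and there are polynomially many.

Each pair $(v_i,y)$ is distributed as $(v,y)$. This gives (a). It also gives (b), because a coordinate where $a$ and $a'$ differ is replaced with probability $M_0/M\le\eta$. A satisfying assignment gives (c). For (d), let the first prover answer $\lambda(v_i)$. Let the second prover, given $y$, sample $v_{i'}$ and answer with the projection of $\lambda(v_{i'})$. Conditioned on the set of replaced coordinates and on the constraints in the other coordinates, this is a randomized strategy for the $M_0$-fold game. Hence the answers agree with probability at most $\eta$.
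\end{proof}

We also need codes. For $q\ge2$ and an integer $B\ge3q\ln|\Gamma|$, there is a map $\enc_q:\Gamma\to[q]^B$ such that the words of two distinct elements agree in at most $2B/q$ positions. Indeed, by the Chernoff bound, a random word agrees with a fixed word in more positions with probability at most $e^{-B/(3q)}\le1/|\Gamma|$. So the words can be chosen greedily. For constant $q$ and $B=O(\log|\Gamma|)$, this takes time $|\Gamma|^{O(1)}$.

\subsection{Proof of Lemma~\ref{lem:gap}}\label{sec:scales}

Set
\[
\theta=\lceil4Kr^2/\xi\rceil,\qquad q_s=\theta^{2s}\quad(s\in[\theta]),\qquad Q=q_\theta,\qquad\eta=\xi/(4r^2Q^2).
\]
Apply Lemma~\ref{lem:tests} with $D=r$. Take codes $\enc_{q_s}$ of common length $B=\lceil3Q\ln|\Gamma|\rceil$.

A \emph{block} is a triple $(s,t,b)\in[\theta]\times\cT\times[B]$. It contains $q_s$ elements, one for each symbol in $[q_s]$, and the universe is the disjoint union of the blocks. There is a set $S_{v,a}$ for each $v\in V$ and $a\in\Sigma_v$. If $v$ is the vertex $v_i$ of the test $t$, then $S_{v,a}$ contains exactly one element of the block $(s,t,b)$, namely the symbol $\enc_{q_s}(\pi_i(a))_b$. If $v$ is not in $t$, it contains no element of that block. Let $k=|V|$, and let $h$ be the number of blocks. The bounds on size and running time follow.

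For a yes-instance, (c) shows that the $k$ sets $S_{v,\lambda(v)}$ cover one element of every block $r$ times.

For a no-instance, fix at most $Kk$ sets, and let $\mu(v)$ be the number of them that belong to the vertex $v$. The average of $\mu$ over $V$ is at most $K$. By (a), every function $\phi$ on $V$ satisfies
\begin{equation}\label{eq:avg}
\E_t\sum_{i=1}^r\phi(v_i)=\frac r{|V|}\sum_{v\in V}\phi(v).
\end{equation}
At scale $s$, call $v$ and its chosen sets \emph{light} if $\mu(v)\le q_s/\theta$, \emph{heavy} if $\mu(v)>\theta q_s$, and \emph{critical} otherwise. We bound the expected number of elements covered more than once in a uniformly random block. Every such element falls under one of four cases.

\begin{enumerate}
\item \emph{The test has a heavy vertex.} For each $s$, this has probability at most $Kr/(\theta q_s)$ by~\eqref{eq:avg}. The block has only $q_s$ elements, so the contribution is at most $Kr/\theta$.

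\item \emph{The element lies in a critical set.} A vertex is critical at scale $s$ when $\theta^{2s-1}<\mu(v)\le\theta^{2s+1}$, which holds for at most one of the $\theta$ scales. Each set has at most one element in the block. By~\eqref{eq:avg}, the contribution is at most $Kr/\theta$.

\item \emph{The element lies in two light sets whose labels have different projections.} Let $\Lambda$ be the number of light sets at the vertices of $t$. Then $\Lambda\le rq_s/\theta$ and $\E\Lambda\le Kr$. Each such pair of sets meets in the block with probability at most $2/q_s$ over $b$. The contribution is at most $\E[\Lambda^2/q_s]\le Kr^2/\theta$.

\item \emph{The element lies in two light sets whose labels have equal projections.} Fix $s$. A light vertex has at most $Q$ chosen labels. By (b), the expected number of such pairs at a common vertex is at most $r\binom Q2\eta$. For two different vertices, fix $i<i'$ and $x,x'\in[Q]$. Label each light vertex of $V_i$ by its $x$th chosen label and each light vertex of $V_{i'}$ by its $x'$th, where these exist, and label all other vertices arbitrarily. Applying (d) and summing bounds the expected number of these pairs by $\binom r2Q^2\eta$. The contribution is at most $r^2Q^2\eta$.
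\end{enumerate}

Each contribution is at most $\xi/4$. So at most $\xi h$ elements are covered more than once.\qed

\section{The Algorithm}\label{sec:alg}

From now on $r$ may be part of the input. We assume $0<\eps\le1/2$, and the constants hidden in $O(\cdot)$ are absolute. To \emph{guess} a value means to try all possibilities. If the empty solution is feasible, we return it.

The analysis compares with a feasible \emph{reference solution} $\sigma^*$, which is an optimal solution until Section~\ref{sec:ext}. Its facilities are $f_1^*,\dots,f_k^*$, with nonempty clusters $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$. If it has fewer than $k$ facilities, we guess their number and restrict the indices accordingly. We identify $f_j^*$ with $j$, so that $\sigma^*(c)\subseteq[k]$.

\runin{Leaders.} We first locate the reference facilities approximately.

\begin{lemma}\label{lem:lead}
In polynomial time one can compute a set of $m+O(k\eps^{-3}\log|I|)$ points that contains points $a_1,\dots,a_k$, not necessarily distinct, with $\sum_jn_j\,d(a_j,f_j^*)^z\le(1+O(\eps))\opt$.
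\end{lemma}
\begin{proof}
The optimum of ordinary \kmed{} or \kmeans{} with $m$ outliers is at most $\opt$. The local search of~\cite{FKRS} approximates that optimum within a constant $\zeta$, using at most $2k$ centers $A_0$ and a set $O$ of at most $m$ outliers. Give a client $c\notin O$ the weight $d(c,A_0)^z$, and give the clients of $O$ weight $0$. The total weight is at most $\zeta\opt$.

A \emph{ball} is a nonempty set of the form $\{c\in C:d(c,f)\le t\}$ with $f\in\cF$. There are at most $n|\cF|$ balls. Consider those holding more than a fraction $\gamma_0=\eps^{z+1}/(4k\zeta)$ of the total weight. In any collection of such balls, some client lies in a $\gamma_0$ fraction of them. So the greedy algorithm finds a set $H$ of $O(\gamma_0^{-1}\log|I|)$ clients that meets them all. We output $A_0\cup O\cup H$.

Let $\mu_j$ be the average of $d(c,f_j^*)^z$ over $C_j$, and let $B_j=\{c\in C:d(c,f_j^*)^z\le(1+\eps)\mu_j\}$. By Markov's inequality, $|B_j|\ge\eps n_j/2$. If $B_j$ contains an output point, let $a_j$ be that point. Otherwise $B_j$ has weight at most $\gamma_0\zeta\opt$, and
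\begin{equation}\label{eq:ball}
|B_j\setminus O|\ge\eps n_j/4.
\end{equation}
Hence some $c\in B_j$ has $d(c,A_0)^z\le\eps^z\opt/(kn_j)$, and we let $a_j$ be its nearest point in $A_0$. In both cases
\[
d(a_j,f_j^*)\le((1+\eps)\mu_j)^{1/z}+\eps\,(\opt/(kn_j))^{1/z}.
\]
Since $\sum_jn_j\mu_j\le\opt$, Minkowski's inequality completes the proof.
\end{proof}

Guess the \emph{leaders} $a_1,\dots,a_k$. Guess also the length $\Delta$ of a longest connection in an optimal solution, so that $\Delta^z\le\opt\le rn\Delta^z$. Let $R_j$ be the least number of the form $(1+\eps)^i\eps\Delta/(rn)$, with $i\ge0$ an integer, that is at least $d(a_j,f_j^*)$. We guess $R_j$ among $O(\eps^{-1}\log(kn/\eps))$ values. Then
\begin{equation}\label{eq:ref}
\cost(\sigma^*)\le(1+O(\eps))\opt\qquad\text{and}\qquad\sum_jn_jR_j^z\le(1+O(\eps))\opt .
\end{equation}
From here on, the optimality of $\sigma^*$ is used only through~\eqref{eq:ref}.

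\runin{Candidates.} Using a perfect hash family~\cite{NSS}, guess a partition $\cF_1,\dots,\cF_k$ of $\cF$ with $f_j^*\in\cF_j$. For all $i,j$, guess an interval of length $\eps R_j$ containing $d(a_i,f_j^*)$. This distance is within $R_j$ of $d(a_i,a_j)$, so $O(1/\eps)$ intervals suffice. Let $F_j$ consist of those $f\in\cF_j$ for which $d(f,a_j)\le R_j$ and every $d(a_i,f)$ lies in the guessed interval. Then $f_j^*\in F_j$.

Put $b_j(c)=d(c,a_j)+R_j$. Every $f\in F_j$ satisfies
\begin{equation}\label{eq:window}
b_j(c)-2R_j\le d(c,f)\le b_j(c).
\end{equation}
In particular $b_j(c)\le d(c,f_j^*)+2R_j$, so~\eqref{eq:ref} gives
\begin{equation}\label{eq:b}
\sum_j\sum_{c\in C_j}b_j(c)^z=O(\opt).
\end{equation}

\runin{Types.} Let $s(c)=\min_jb_j(c)$. A client is \emph{active} if $\eps R_j<s(c)<R_j/\eps$ for some $j$, and \emph{passive} otherwise. Passive clients are nearly indifferent to the choice among the candidates.

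\begin{claim}\label{cl:passive}
If $c$ is passive and $f\in F_j$, then $d(c,f)^z\le d(c,f_j^*)^z+6\eps\,b_j(c)^z$.
\end{claim}
\begin{proof}
Both distances are at most $b_j(c)$, so it suffices to show that they differ by at most $3\eps b_j(c)$. If $s(c)\ge R_j/\eps$, they differ by at most $2R_j\le2\eps b_j(c)$. Otherwise $s(c)\le\eps R_j$, so some leader $a_i$ is within $\eps R_j$ of $c$. The distances from $a_i$ to $f$ and to $f_j^*$ differ by at most $\eps R_j$. Hence those from $c$ differ by at most $3\eps R_j\le3\eps b_j(c)$.
\end{proof}

For an active client $c$, record its group, the least index $i$ with $b_i(c)=s(c)$, the integer power $s$ of two with $s\le s(c)<2s$, and the numbers $\lfloor d(c,a_j)/(\eps s)\rfloor$ for $j\in[k]$. The clients with the same record form a \emph{type}. There are $O(k\log(1/\eps))$ possible values of $s$, and $d(c,a_j)$ is within $2s$ of $d(a_i,a_j)$. So the number $T$ of types is at most $g(k,\ell,\eps)$.

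For a type $\tau$, let $s_\tau$ be its value of $s$, and let $h_\tau$ be the number of its clients served by $\sigma^*$. Put $n_{\tau j}=|C_j\cap\tau|$ and $b_{\tau j}=\max_{c\in\tau}b_j(c)$. The diameter of $\tau$ is at most $4s_\tau$, and every $c\in\tau$ satisfies $s_\tau\le b_j(c)\le b_{\tau j}\le b_j(c)+\eps s_\tau$. Since $\sum_jn_{\tau j}=rh_\tau$, inequality~\eqref{eq:b} gives
\begin{equation}\label{eq:scale}
\sum_\tau rh_\tau s_\tau^z\le\sum_{\tau,j}n_{\tau j}b_{\tau j}^z=O(\opt).
\end{equation}

\runin{Rounds.} Let $M_j^*$ be the sum of $d(c,f_j^*)^z$ over the active clients of $C_j$. Among the numbers $(1+\eps)^i\eps\Delta^z/k$, guess a budget $M_j$ with $M_j^*\le M_j\le(1+\eps)M_j^*+\eps\opt/k$. Let $\gamma=\eps^{z+2}/(30k^3)$.

We maintain a partition $\cA$ of the active clients into nonempty parts, which are initially the types. We perform $1+\lceil7kT/(\eps\gamma^2)\rceil$ \emph{rounds}. A round does the following for $j=1,\dots,k$.
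\begin{enumerate}
\item For every $A\in\cA$, guess an integer $\nu_A$ with $(1-\gamma)|C_j\cap A|\le\nu_A\le|C_j\cap A|$. It suffices to try $0$ and the numbers $\lceil(1+\gamma)^i\rceil\le n$.
\item Say that $f\in F_j$ \emph{qualifies} if some set $Z$ of active clients satisfies $|Z\cap A|=\nu_A$ for all $A$, and $\sum_{c\in Z}d(c,f)^z\le M_j$. This is tested by taking the $\nu_A$ clients nearest to $f$ in each $A$. Let $f_j$ be a qualifying facility of largest capacity, and let $Z_j$ be its set.
\item Split every $A\in\cA$ into $A\cap Z_j$ and $A\setminus Z_j$.
\end{enumerate}
After each round we apply Lemma~\ref{lem:assign} to $\{f_1,\dots,f_k\}$. We return the cheapest solution found over all rounds and guesses. A sequence of guesses is abandoned if no facility qualifies.

When the guesses are correct, $f_j^*$ always qualifies, with a subset of $C_j$ as its set. Therefore every round produces distinct facilities with
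\begin{equation}\label{eq:cap}
u_{f_j}\ge u_{f_j^*}\qquad\text{for all }j.
\end{equation}

\begin{lemma}\label{lem:time}
The algorithm runs in time $g(k,\ell,\eps)\cdot(m+1)^k\cdot|I|^{O(1)}$.
\end{lemma}
\begin{proof}
There are at most $(m+1)^k\cdot O(k\eps^{-3}\log|I|)^k$ choices of leaders, and polynomially many choices of $\Delta$. Each step at most doubles $|\cA|$. So the number of remaining guesses is at most $g=g(k,\ell,\eps)$, and each has at most $g\log|I|$ options. The bound follows from $(\log|I|)^g\le g^{O(g)}|I|$ and Lemma~\ref{lem:assign}.
\end{proof}

We turn to the cost, assuming that all guesses are correct. For the analysis only, divide each type $\tau$ into \emph{classes}. The outliers of $\sigma^*$ form one class. A served client $c$ is classified by its nearest facility $f_i^*$ with $i\in\sigma^*(c)$, ties being broken by index, and by the number $\lfloor d(c,f_i^*)/(\eps s_\tau)\rfloor$. Since $\tau$ has diameter at most $4s_\tau$, it has at most $6k/\eps$ served classes.

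Consider a round that starts with the partition $\cP$ and produces $f_1,\dots,f_k$. A \emph{cell} is a nonempty intersection of a part $P\in\cP$ with a class. Let $\cD_P$ be the distribution of a random subset of $[k]$ that contains each $j$ independently with probability $|C_j\cap P|/|P|$. For a set $X$ of clients and possibly random sets $Y(c)\subseteq[k]$, write
\[
\cost(Y,X)=\E\sum_{c\in X}\sum_{j\in Y(c)}d(c,f_j)^z .
\]
Finally, let $w_{\tau j}$ be the difference between the largest and the smallest value of $d(c,f_j)^z$ over $c\in\tau$. The analysis rests on two lemmas, proved in Sections~\ref{sec:multi} and~\ref{sec:single} respectively.

\begin{lemma}\label{lem:resample}
For some round, there are random sets $\tZ(c)\subseteq[k]$, for $c\in C$, such that:
\begin{enumerate}
\item[(i)] $\tZ(c)=\sigma^*(c)$ for every passive client $c$;
\item[(ii)] if $c$ is uniform in a cell contained in $P\in\cP$, then $\tZ(c)$ has distribution $\cD_P$;
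\item[(iii)] $\cost(\tZ,C)\le(1+O(\eps))\opt$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:repair}
Let $r\ge2$, consider the round from Lemma~\ref{lem:resample}, and let $P\in\cP$ lie in the type $\tau$. There are sets $\sigma(c)\subseteq[k]$ of size $0$ or $r$, for $c\in P$, such that each $j$ occurs in exactly $|C_j\cap P|$ of them, and
\[
\cost(\sigma,P)\le\cost(\tZ,P)+\Bigl(1-\frac1r\Bigr)\sum_jw_{\tau j}|C_j\cap P| .
\]
\end{lemma}

They imply the formal version of Theorem~\ref{thm:i2}.

\begin{theorem}\label{thm:alg}
For $r\ge2$ and $z\in\{1,2\}$, there is a deterministic $(\rho+\eps)$-approximation for feasible instances of \ftco{} with running time $g(k,\ell,\eps)\cdot(m+1)^k\cdot|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Use the sets of Lemma~\ref{lem:repair} on every part, and $\sigma^*$ on the passive clients. Connect each client to the facilities $f_j$ whose indices lie in its set. Every part lies within one group, so $f_j$ receives exactly as many clients of each group as $f_j^*$ does. Hence each group also has the same number of served clients as in $\sigma^*$. Together with~\eqref{eq:cap}, this shows that the solution is feasible. Its cost is at most
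\begin{equation}\label{eq:total}
(1+O(\eps))\opt+\Bigl(1-\frac1r\Bigr)\sum_{\tau,j}n_{\tau j}w_{\tau j}.
\end{equation}

By~\eqref{eq:window}, all distances between $\tau$ and $F_j$ lie in an interval $[y,y+2R_j+\eps s_\tau]$ for some $y\ge0$. In particular, $y\le d(c,f_j^*)$ for $c\in C_j\cap\tau$. Convexity of $x^z$ and $s_\tau\le b_j(c)$ then give
\[
w_{\tau j}\le\bigl(d(c,f_j^*)+2R_j+\eps b_j(c)\bigr)^z-d(c,f_j^*)^z .
\]
Sum the right side, which is nonnegative, over all connections $(c,j)$ of $\sigma^*$. By Minkowski's inequality, \eqref{eq:ref} and~\eqref{eq:b},
\[
\sum_{\tau,j}n_{\tau j}w_{\tau j}\le\Bigl(\cost(\sigma^*)^{1/z}+(2+O(\eps))\opt^{1/z}\Bigr)^z-\cost(\sigma^*)\le(3^z-1+O(\eps))\opt .
\]
So~\eqref{eq:total} is at most $(\rho+O(\eps))\opt$, and Lemma~\ref{lem:assign} finds an assignment that is at least as cheap. Rescaling $\eps$ and applying Lemma~\ref{lem:time} finishes the proof.
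\end{proof}

\section{Single Part Case}\label{sec:single}

This section proves Lemma~\ref{lem:repair}. Write $p_j=|C_j\cap P|/|P|$ and $w_j=w_{\tau j}$. Let $x$ be the fraction of $P$ served by $\sigma^*$. Then $p_j\le x$ and $\sum_jp_j=rx$. For a vector $y$ and $S\subseteq[k]$, let $y(S)=\sum_{j\in S}y_j$.

We will couple $Z\sim\cD_P$ with a random set $Y$. To \emph{apply} the coupling to a client $c$, we draw $Y(c)$ from the distribution of $Y$ given $Z=\tZ(c)$. If $c$ is uniform in a union of cells of $P$, then $(\tZ(c),Y(c))$ is distributed as $(Z,Y)$, by Lemma~\ref{lem:resample}(ii). Only the connections that change have to be paid for.

\begin{claim}\label{cl:exchange}
Let $X$ be a set of clients. Suppose that, for each $j$, the function $d(\cdot,f_j)^z$ varies by at most $w'_j$ on $X$, and $\sum_{c\in X}\Pr[j\in Y(c)]=\sum_{c\in X}\Pr[j\in\tZ(c)]$. Then
\[
\cost(Y,X)\le\cost(\tZ,X)+\sum_jw'_j\sum_{c\in X}\Pr[j\in Y(c)\setminus\tZ(c)].
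\]
\end{claim}
\begin{proof}
For each $j$, the expected numbers of added and of removed connections to $f_j$ are equal. Any added connection costs at most $w'_j$ more than any removed one.
\end{proof}

\subsection{Sparse Parts: \texorpdfstring{$x\le3/4$}{x at most 3/4}}

The function $1-e^{-t}$ is concave, and $1-e^{-3r/4}\ge1-e^{-3/2}>3/4$. Hence $1-e^{-t}\ge t/r$ for $0\le t\le3r/4$. Every $S\subseteq[k]$ has $p(S)\le rx\le3r/4$, and therefore
\[
\Pr[Z\cap S\ne\emptyset]\ge1-e^{-p(S)}\ge p(S)/r .
\]
By the fractional form of Hall's theorem, we can couple $Z$ with a variable $J\in[k]\cup\{\bot\}$ such that $\Pr[J=j]=p_j/r$ for all $j$, and $J\in Z$ whenever $J\ne\bot$. Note that $\Pr[J=\bot]=1-x$.

If $J=j$, draw a client $c'$ uniformly from $C_j\cap P$. If $J=\bot$, draw it uniformly from the outliers of $\sigma^*$ in $P$. A served client is drawn with probability $\sum_{j\in\sigma^*(c')}(p_j/r)/(p_j|P|)=1/|P|$, and an outlier is drawn with the same probability. So $c'$ is uniform on $P$. Put $Y=\sigma^*(c')$. Then $\Pr[j\in Y]=p_j$ and $\Pr[j\in Y\cap Z]\ge p_j/r$.

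Apply this coupling to every client of $P$. By Claim~\ref{cl:exchange}, $\cost(Y,P)$ obeys the bound in Lemma~\ref{lem:repair}. For uniform $c\in P$, the client $c'$ drawn for $c$ is also uniform, so the transition matrix from $c$ to $c'$ is doubly stochastic. By Birkhoff's theorem, some permutation $\pi$ of $P$ satisfies $\cost(\sigma^*\circ\pi,P)\le\cost(Y,P)$. We take $\sigma=\sigma^*\circ\pi$.

\subsection{Dense Parts: \texorpdfstring{$x>3/4$}{x greater than 3/4}}\label{sec:dense}

Here we keep the outliers of $\sigma^*$. Let $\bar p=p/x$.

\begin{claim}\label{cl:dense}
We can couple $Z\sim\cD_P$ with a set $Y$ of size $r$ such that $\Pr[j\in Y]=\bar p_j$ for all $j$, and $\E\,w(Y\cap Z)\ge(1-e^{-x})\langle w,\bar p\rangle$.
\end{claim}
\begin{proof}
Let $Y_0=\sigma^*(c)$ for a uniform served client $c\in P$. This set has size $r$ and marginals $\bar p$, so couplings with the required marginals exist. By linear programming duality, the maximum of $\E\,w(Y\cap Z)$ over them equals
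\[
\inf_{y\in\mathbb R^k}\bigl(\E\,\Psi_y(Z)-\langle y,\bar p\rangle\bigr),\qquad\text{where}\quad\Psi_y(S)=\max_{|Y|=r}\bigl(y(Y)+w(Y\cap S)\bigr).
\]
Adding a constant to all coordinates of $y$ does not change the expression, so assume $y\ge0$. Then
\[
\Psi_y(S)=\int_0^\infty\min\Bigl(r,\ |\{j:y_j>t\}|+|\{j\in S:y_j\le t<y_j+w_j\}|\Bigr)\,dt ,
\]
which shows that $\Psi_y$ is monotone and submodular.

We now use the continuous-time argument of~\cite{CCPV}. Let each $j$ arrive at an independent exponential time of rate $\bar p_j$, independently of $Y_0$. Let $S_t$ be the set that has arrived by time $t$, and let $\phi(t)=\E\,\Psi_y(S_t)$. By submodularity and monotonicity,
\[
\phi'(t)=\E\sum_j\bar p_j\bigl(\Psi_y(S_t\cup\{j\})-\Psi_y(S_t)\bigr)\ge\E\,\Psi_y(S_t\cup Y_0)-\phi(t)\ge\langle y+w,\bar p\rangle-\phi(t).
\]
Also $\phi(0)\ge\E\,y(Y_0)=\langle y,\bar p\rangle$. It follows that $\phi(x)\ge\langle y,\bar p\rangle+(1-e^{-x})\langle w,\bar p\rangle$. Finally, $\Pr[j\in S_x]=1-e^{-p_j}\le p_j$, so monotonicity gives $\E\,\Psi_y(Z)\ge\phi(x)$.
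\end{proof}

Apply this coupling to the served clients of $P$, which form a union of cells, and put $Y(c)=\emptyset$ for the others. Each $j$ occurs $x|P|\bar p_j=|C_j\cap P|$ times in expectation. By Claim~\ref{cl:exchange},
\begin{equation}\label{eq:dense}
\cost(Y,P)\le\cost(\tZ,P)+e^{-x}\sum_jw_j|C_j\cap P| ,
\end{equation}
and $e^{-x}<e^{-3/4}<1/2\le1-1/r$. On the served clients, the numbers $\Pr[j\in Y(c)]$ form a matrix with entries in $[0,1]$, row sums $r$, and column sums $|C_j\cap P|$. By the integrality of minimum-cost flows, some $0/1$ matrix has the same sums and no greater cost. This matrix defines $\sigma$, and Lemma~\ref{lem:repair} follows.\qed

\section{Analysis of Multiple Rounds}\label{sec:multi}

This section proves Lemma~\ref{lem:resample}. The proof applies to any initial partition that refines the types.

\runin{Choosing the round.} The \emph{tracked sets} are the served classes and the nonempty sets $C_j\cap\tau$. There are at most $7kT/\eps$ of them. For a tracked set $U$, define
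\[
\Phi_U(\cA)=\frac1{|U|}\sum_{A\in\cA}\frac{|U\cap A|^2}{|A|}\in[0,1].
\]
Suppose that $\cA$ refines a partition $\cP$. For $A\subseteq P\in\cP$, put $e_A=|U\cap A|-|A|\cdot|U\cap P|/|P|$. Expanding the squares gives
\[
\Phi_U(\cA)-\Phi_U(\cP)=\frac1{|U|}\sum_{A\in\cA}\frac{e_A^2}{|A|}.
\]
Thus no $\Phi_U$ ever decreases. By the choice of the number of rounds, there is a round in which $\sum_U\Phi_U$ increases by at most $\gamma^2$. Fix this round, its initial partition $\cP$, and a type $\tau$.

\begin{claim}\label{cl:reg}
For every partition $\cA$ occurring in this round and every tracked set $U\subseteq\tau$, we have $\sum_{A\subseteq\tau}|e_A|\le2k\gamma h_\tau$.
\end{claim}
\begin{proof}
We know that $\sum_Ae_A^2/|A|\le\gamma^2|U|\le\gamma^2h_\tau$. Consider the parts $A\subseteq\tau$ that lie in one of the sets $Z_j$ chosen so far in the round. Their total size is at most $\sum_jn_{\tau j}=rh_\tau$. By Cauchy--Schwarz, they contribute at most $\sqrt r\,\gamma h_\tau$ to the sum. Each $P\in\cP$ contains at most one other part, and the numbers $e_A$ sum to zero over the parts of $P$. So the other parts contribute at most as much again.
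\end{proof}

\runin{Approximate independence.} For an active client $c$, let $Z(c)=\{j:c\in Z_j\}$. For a set $X$ of active clients, let $\hist(X)$ be the vector whose entry at $S\subseteq[k]$ counts the clients $c\in X$ with $Z(c)=S$. We first show that
\begin{equation}\label{eq:hist}
\sum_{P\subseteq\tau}\bigl\|\hist(P)-|P|\,\cD_P\bigr\|_1\le6k^2\gamma h_\tau .
\end{equation}
Let $E_j$ be the left side computed using only the coordinates $1,\dots,j$, so that $E_0=0$. Let $A$ be the possibly empty set of clients of $P$ that have a given pattern on the first $j-1$ coordinates. Let $a$ be the size that $|P|\,\cD_P$ predicts for it, and let $p=|C_j\cap P|/|P|$. Then
\[
\bigl||A\cap Z_j|-pa\bigr|+\bigl||A\setminus Z_j|-(1-p)a\bigr|\le\bigl||A|-a\bigr|+2\bigl||A\cap Z_j|-p|A|\bigr| .
\]
The nonempty sets $A$ are exactly the parts present when $Z_j$ is chosen. So $|A\cap Z_j|=\nu_A$ is within $\gamma|C_j\cap A|$ of $|C_j\cap A|$. Summing, and applying Claim~\ref{cl:reg} to $C_j\cap\tau$, gives $E_j\le E_{j-1}+2(2k+1)\gamma h_\tau$. This proves~\eqref{eq:hist}.

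Now let $U$ be a served class of $\tau$. Claim~\ref{cl:reg}, applied at the end of the round, says that
\[
\sum_{P\subseteq\tau}\Bigl\|\hist(U\cap P)-\frac{|U\cap P|}{|P|}\hist(P)\Bigr\|_1\le2k\gamma h_\tau .
\]
For each $P$, the vectors inside the norm sum to zero over all classes. So the error of the outlier class is at most the total error of the served classes. Write $P(X)$ for the part containing a cell $X$. Combining these bounds with~\eqref{eq:hist},
\[
\sum_{\text{cells }X\subseteq\tau}\bigl\|\hist(X)-|X|\,\cD_{P(X)}\bigr\|_1\le2\cdot\frac{6k}\eps\cdot2k\gamma h_\tau+6k^2\gamma h_\tau\le\frac{\eps^{z+1}h_\tau}k .
\]
In each cell $X$, take a maximal coupling between the distributions $\hist(X)/|X|$ and $\cD_{P(X)}$, and use it to draw $\tZ(c)$ given $Z(c)$. This gives (ii), together with
\begin{equation}\label{eq:tv}
\sum_{c\in\tau}\Pr[\tZ(c)\ne Z(c)]\le\eps^{z+1}h_\tau/k .
\end{equation}
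On passive clients we define $\tZ$ by (i).

\runin{The cost.} Fix $\tau$ and $j$. We bound the amount by which the expected cost of the connections of $\tZ$ from $\tau$ to $f_j$ exceeds $\sum_{c\in Z_j\cap\tau}d(c,f_j)^z$.

If $b_{\tau j}\le s_\tau/\eps$, then each such connection costs at most $(s_\tau/\eps)^z$. By~\eqref{eq:tv}, the excess is at most $\eps h_\tau s_\tau^z/k$.

If $b_{\tau j}>s_\tau/\eps$, then $d(\cdot,f_j)^z$ varies on $\tau$ by at most $4s_\tau\cdot zb_{\tau j}^{z-1}\le8\eps b_{\tau j}^z$. The expected number of connections is $n_{\tau j}$ by (ii), while $|Z_j\cap\tau|\ge(1-\gamma)n_{\tau j}$. So the excess is at most $(8\eps+\gamma)n_{\tau j}b_{\tau j}^z$.

By~\eqref{eq:scale}, these excesses sum to $O(\eps)\opt$. The sets $Z_j$ themselves cost at most $\sum_jM_j\le\sum_jM_j^*+O(\eps)\opt$. By Claim~\ref{cl:passive} and~\eqref{eq:b}, the passive clients pay at most $O(\eps)\opt$ more than in the reference solution. With~\eqref{eq:ref}, this proves (iii).\qed

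\section{Extensions to More Outliers and More Time}\label{sec:ext}

\subsection{Discarding \texorpdfstring{$(1+\eps)m$}{Slightly More} Outliers}

With one group, a small slack in the outlier budget removes the dependence on $m$. By Theorem~\ref{thm:lb}, the ratio remains optimal under ETH as the slack tends to zero.

\begin{theorem}\label{thm:bi}
Let $r\ge2$, $z\in\{1,2\}$ and $\ell=1$. For a feasible instance, one can find in time $g(k,\eps)\cdot|I|^{O(1)}$ a solution that opens at most $k$ facilities, respects the capacities, has at most $(1+\eps)m$ outliers, and costs at most $(\rho+\eps)\opt$.
\end{theorem}
\begin{proof}
Start with an optimal solution. While some open facility has at most $\eps m/k$ clients, close it and turn its clients into outliers. This adds at most $\eps m$ outliers and does not increase the cost. Use the result as the reference solution, and run the algorithm with the budget $\lfloor(1+\eps)m\rfloor$ in its feasibility tests. Now $n_j>\eps m/k$ for all $j$.

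In the output of Lemma~\ref{lem:lead}, replace $O$ by a greedy hitting set for the balls containing more than $\eps^2m/(4k)$ points of $O$. This set has size $O(k\eps^{-2}\log|I|)$. If it misses $B_j$, then $|B_j\cap O|\le\eps n_j/4$, so~\eqref{eq:ball} still holds. The list of possible leaders now has size $O(k\eps^{-3}\log|I|)$, which removes the factor $(m+1)^k$ from Lemma~\ref{lem:time}. The rest of the analysis is unchanged.
\end{proof}

\subsection{Time Exponential in \texorpdfstring{$m$}{m}}

The next two theorems form the formal version of Theorem~\ref{thm:i3}.

\begin{theorem}\label{thm:exp}
For $z=1$ and $r\ge1$, there is a deterministic $(1+2\delta_r+\eps)$-approximation for feasible instances of \ftco{} with running time $g(k,\ell,\eps)\cdot(m+1)^{3m}\cdot|I|^{O(1)}$.
\end{theorem}
\begin{proof}
As in~\cite{DGI,JK}, we guess the outliers within a small set. Once the types are formed, fix in each type $\tau$ an arbitrary subset $W_\tau$ of size $\min(|\tau|,\,m+\lceil m/\eps\rceil)$. If $W_\tau\ne\tau$, then $h_\tau\ge m/\eps$. In that case, modify $\sigma^*$ by letting each outlier in $\tau\setminus W_\tau$ trade roles with a distinct served client of $W_\tau$. This preserves all the numbers $n_{\tau j}$, and costs at most $4rs_\tau m\le4\eps rh_\tau s_\tau$. By~\eqref{eq:scale}, the modified solution is a feasible reference solution satisfying~\eqref{eq:ref}.

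Guess its active outliers, which lie in $\bigcup_\tau W_\tau$. For some $g=g(k,\ell,\eps)$, the number of choices is at most $(g\cdot(m+1))^m\le g^g(m+1)^{2m}$. Start the rounds from the partition that splits each type into its served clients and its outliers. Since $(m+1)^k\le(k+1)^k(m+1)^m$, the running time is as claimed.

Consider the round from Lemma~\ref{lem:resample}. On parts that consist of outliers, $\tZ$ is empty and we keep it. Every other part $P$ is fully served, so $Z\sim\cD_P$ has expected size $r$. Represent $\cD_P$ as the uniform distribution on a finite list of sets. While some set in the list has more than $r$ elements, another has fewer than $r$. Move to the second set an element of the first that it lacks. This process ends with a coupling $(Z,Y)$ in which $|Y|=r$, the marginals are unchanged, and
\[
\E|Y\setminus Z|=\E(r-|Z|)^+\le\E(r-\mathrm{Poi}(r))^+=r\delta_r .
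\]

Apply this coupling to all clients of $P$, and consider a cell $X\subseteq P$ of type $\tau$. Its clients share their nearest assigned facility $f_i^*$. Let $y$ be the least distance from $X$ to $f_i^*$. Then $X$ has diameter at most $2y+2\eps s_\tau$, and each client of $X$ pays at least $ry$ in the reference solution. By Claim~\ref{cl:exchange},
\[
\cost(Y,X)\le\cost(\tZ,X)+r\delta_r|X|(2y+2\eps s_\tau).
\]
Summed over all served cells, the increase is at most $2\delta_r\cost(\sigma^*)+O(\eps)\opt$, by~\eqref{eq:scale}. Finally, round $Y$ on each part by a minimum-cost flow, as in Section~\ref{sec:dense}. The solution is feasible, as in the proof of Theorem~\ref{thm:alg}, and costs at most $(1+2\delta_r+O(\eps))\opt$.
\end{proof}

The matching lower bound follows the multi-coverage reductions of~\cite{BFGG,BFF}, which build on Feige's partition systems~\cite{Feige}. The parameterized hardness in~\cite{BFF} assumes Gap-ETH. We include a short derivation from Lemma~\ref{lem:tests}, so that ETH suffices.

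\begin{theorem}\label{thm:free}
Fix $r\ge1$ and $\eps\in(0,1)$, and assume ETH. No algorithm with running time $g(k)\cdot|I|^{O(1)}$ approximates plain \ftco{} with $z=1$ and $m=0$ within $1+2\delta_r-\eps$.
\end{theorem}
\begin{proof}
Let $\xi=\eps/9$ and $\psi(L)=\E(r-\mathrm{Bin}(L,1/D))^+$, where $D\ge2$ is so large that $\psi(rD)\ge r(\delta_r-\xi)$. Since $\psi(L+1)-\psi(L)=-\Pr[\mathrm{Bin}(L,1/D)<r]/D$, the function $\psi$ is convex and nonincreasing. Put $L_0=\lceil rD/\xi\rceil$, $q=\lceil L_0^2/\xi\rceil$ and $\eta=\xi/(DL_0)^2$. Apply Lemma~\ref{lem:tests}, and take a code $\enc_q$ of length $B=\lceil3q\ln|\Gamma|\rceil$.

The clients are the triples $(t,b,\chi)$ with $t\in\cT$, $b\in[B]$ and $\chi:[q]\to[D]$. There are $r$ facilities for each pair $(v,a)$ with $a\in\Sigma_v$. If $v$ is the vertex $v_i$ of $t$, then the \emph{symbol} of these facilities at $(t,b)$ is $\enc_q(\pi_i(a))_b$, and they cover $(t,b,\chi)$ when $\chi$ maps this symbol to $i$. Use the metric from Theorem~\ref{thm:lb}, and let $k=r|V|$. A client covered by $X$ open facilities pays at least $r+2(r-X)^+$.

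For a yes-instance, open all facilities of the pairs $(v,\lambda(v))$. Every client is then covered $r$ times and pays $r$.

For a no-instance, fix at most $k$ facilities. Let $L$ be the number of them at the vertices of a random test $t$, so that $\E L\le rD$. Call $(t,b)$ \emph{bad} if $L>L_0$, or if two open facilities at different vertices of $t$ have the same symbol. The first event has probability at most $\xi$. Outside it, equal projections at different vertices occur with probability at most $D^2L_0^2\eta=\xi$, as in Section~\ref{sec:scales}. Different projections give equal symbols with probability at most $L_0^2/q\le\xi$. So $(t,b)$ is bad with probability at most $3\xi$.

Suppose $(t,b)$ is not bad, and let $L_y$ be the number of open facilities with symbol $y$. For random $\chi$, the variable $X$ is a sum of independent variables $L_y\cdot\mathrm{Ber}(1/D)$. Thus $\mathrm{Bin}(L,1/D)\preceq X$, and $\E_\chi(r-X)^+\ge\psi(L)$. By Jensen's inequality, the average of $(r-X)^+$ over all clients is at least $\psi(rD)-3\xi r\ge r(\delta_r-4\xi)$. The average client therefore pays more than $r(1+2\delta_r-\eps)$, and the theorem follows from Proposition~\ref{prop:pih}.
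\end{proof}

\subsection{Consequence for Approximation-Preserving Reductions}

Fix $r$ and $z$. A \emph{reduction with loss $\lambda$} is an algorithm that, given any $\mu$-approximation for outlier-free instances as an oracle, computes a $\lambda\mu$-approximation for \ftco{}. Its queries may be adaptive and may use any metric. We require only that they have the same $r$ and $z$, and that their parameters $k$ and $\ell$ are bounded by a computable function of the original ones.

\begin{corollary}\label{cor}
Fix $r\ge2$ and assume ETH. A reduction with constant loss $\lambda$ and running time $g(k,\ell)\cdot2^{o(m)}\cdot|I|^{O(1)}$ must have $\lambda\ge(3-2/r)/(1+2\delta_r)$ for \kmed{}, and $\lambda\ge(9-8/r)/(1+8/e)$ for \kmeans{}.
\end{corollary}
\begin{proof}
For \kmed{}, answer the queries using Theorem~\ref{thm:exp} with $m=0$ and an arbitrarily small constant $\eps$. For \kmeans{}, use the algorithm of Theorem~\ref{thm:alg}. When $m=0$, every part has $x=1$, so~\eqref{eq:dense} replaces the factor $1-1/r$ in~\eqref{eq:total} by $1/e$, and the ratio is $1+8/e+\eps$. In both cases the total running time on plain instances is $g(k)\cdot2^{o(m)}\cdot|I|^{O(1)}$, so Theorem~\ref{thm:lb} applies.
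\end{proof}

\section{Conclusion}

Under ETH, outliers and fault tolerance cannot be handled independently of each other in time subexponential in $m$. For each fixed $r\ge2$, the optimal FPT ratios in that regime are $3-2/r$ and $9-8/r$. Adding capacities and fairness, with the number of groups as a parameter, does not make them worse.

Several questions remain. Can the factor $(m+1)^k$ in Theorem~\ref{thm:alg} be removed without discarding extra clients, or is the threshold higher when $k$ is the only parameter? What is the optimal ratio for fault-tolerant \kmeans{} when $m$ is a parameter? Finally, the function $g$ in our algorithms grows very quickly, and it would be useful to make it single-exponential.

\end{document}
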